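\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\pw}{\operatorname{pw}}

\title{A General Wiring Law for the Universal Approximation Property\\ of Module Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks are assembled from blocks, and it is natural to try to prove their universality one block at a time. In convolutional, graph and sparse attention networks, however, each block sees only part of the state. This paper asks when a network of such blocks is universal in the uniform norm, given that every block is a universal approximator and that depth is unlimited. The answer is governed by the treewidth of the wiring graph. Let a connected graph $G$ carry $c\ge3$ channels per vertex, and $m$ channels in total. We prove that the largest input dimension $n^*$ for which all continuous maps into $\R^m$ can be approximated satisfies
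\[
\frac m2+\frac{c\,(\tw(G)+1)}{20}-\frac32\;\le\; n^*\;\le\;\frac m2+c\,(\pw(G)+1).
\]
Here $\tw$ and $\pw$ are treewidth and pathwidth, which differ by at most a logarithmic factor. Hence $n^*$ exceeds half the state dimension by a constant fraction if and only if the treewidth is linear in the number of vertices. Expanders of degree three achieve this. Grids, fixed windows and a fixed number of global tokens do not, whatever their blocks compute. The bounds follow from a more general law that exchanges treewidth for width.
\end{abstract}

\section{Introduction}

Much of the design of a deep network consists of deciding which parts of its state may interact within one layer. Convolutional networks use a grid, graph networks use a given graph, and sparse Transformers combine windows, global tokens and random or expander edges \cite{zaheer,shirzad}. Approximation theory should be able to say whether these choices change the functions that a network can represent.

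The classical theorems concern one wide block that sees its whole input \cite{cybenko,hornik}. Wang \cite{wang} calls such a block a Universal Approximation Module (UAM) and proposes to derive the universality of a network from that of its modules. The setting of \cite{wang} is a chain of modules $\R^m\to\R^m$, each universal on the entire state, with error measured in the uniform norm. To reach the architectures above, the proposal must be carried out for modules that are universal only on the coordinates wired to them.

Two lines of work come closest to this question. The first studies deep, narrow, fully connected networks \cite{hanin,johnson,kidger}. Hwang \cite{hwang} reduced their minimum width, for common increasing activations and up to an additive constant, to a geometric quantity $w(n,r)$ recalled below. Chu and Weinkove \cite{chu} relate the minimum width to immersions of projective spaces. The second line studies sparse architectures. For sparse Transformers, connectivity of the attention pattern suffices for universality in $L^p$ \cite{yun,zaheer,cheng}. For convolutional networks there are bounds on the number of channels \cite{hwangkang}. For graph networks, Loukas \cite{loukas} proves trade-offs between depth and width by communication arguments.

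Two gaps remain. First, the minimum width theory has no parameter for the wiring, and its nonlinearities act on one coordinate at a time. Second, connectivity criteria treat all connected graphs alike, and communication bounds disappear when depth is unlimited. One might therefore expect depth to compensate for any sparse wiring, since data can be moved between any two vertices in finitely many layers.

This paper shows that this expectation is false and measures by how much. Every connected wiring can approximate the same smooth deformations of the state. Wirings differ in their ability to \emph{discard} information continuously, and that ability is controlled by the treewidth and pathwidth of the graph. The contributions are as follows.

\begin{itemize}
\item We prove a two-sided law for arbitrary wirings. Relative to the width $w(n,r)$, a network of UAMs saves at most $c(\pw(G)+1)$ state coordinates. When the state dimension is at least $3(n+1)/2$, it saves at least $c(\tw(G)+1)/10-1$ of them.

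\item When the output fills the state, as in \cite{wang}, we characterize the graph families that are universal beyond half the state dimension by a constant fraction. They are exactly those of linear treewidth. To our knowledge, this is the first separation between connected wirings that holds for arbitrary modules and arbitrary depth.
\end{itemize}

\section{Theoretical Analysis of Wiring in Module Networks}

\subsection{Problem Setup}

Let $G=(V,E)$ be a finite connected undirected graph, and let $N[v]$ consist of $v$ and its neighbors. Each vertex stores $c\ge3$ real numbers, so the state is $x=(x_v)_{v\in V}\in\R^m$ with $m=c|V|$. A \emph{layer} is a map $H:\R^m\to\R^m$ of the form
\[
H(x)_v=H_v\big((x_u)_{u\in N[v]}\big),\qquad H_v\in\mathcal H_v .
\]
A \emph{cascade} is a composition $\Phi$ of finitely many layers. Modules may differ from vertex to vertex and from layer to layer.

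Let $1\le n,r\le m$, and let $D\subset\R^n$ be the closed unit ball. Write $\iota(x)=(x,0)\in\R^m$ for zero padding and $\pi_r$ for projection to the first $r$ coordinates. We call $(G,c)$ \emph{universal for $(n,r)$} if, for every continuous $f:D\to\R^r$ and every $\varepsilon>0$, some cascade satisfies
\[
\sup_{x\in D}\|\pi_r\Phi(\iota(x))-f(x)\|<\varepsilon .
\]
Cascades approximate all affine maps (Lemma~\ref{lem:moves}). The definition is therefore unchanged if $\iota$ and $\pi_r$ are trainable affine maps, or if approximation is required on all compact subsets of $\R^n$.

\subsection{Key Assumptions and Preliminaries}

\noindent\textbf{Assumption 1 (Universal Modules).}
Each $\mathcal H_v$ is a set of continuous maps $\R^{c|N[v]|}\to\R^c$ that is dense for uniform convergence on compact sets.

Let $\M$ be the closure of the set of cascades in this topology. Composition is continuous, so $\M$ is closed under composition. It contains every layer built from arbitrary continuous maps $H_v$.

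\medskip
\noindent\textbf{Definition (Treewidth and Pathwidth).}
Assign to each vertex of $G$ a subtree of a fixed tree, so that adjacent vertices receive intersecting subtrees. Consider the largest number of subtrees through one point. Its minimum over all trees and assignments is $\tw(G)+1$. Using intervals of a line instead gives $\pw(G)+1$. See \cite{bodlaender} for background.

\medskip
\noindent\textbf{Definition (Embedding Width \cite{hwang}).}
Let $w(n,r)$ be the least $W\ge r$ such that every continuous $f:D\to\R^r$ is a uniform limit of maps $\pi_r\circ e$, where $e:D\to\R^W$ is a smooth embedding.

This is the width needed by a network that keeps all information about its input until the readout. We use the following bounds.

\begin{lemma}\label{lem:width}
For all $n,r\ge1$, we have $n+r/2\le w(n,r)\le\max\{r,2n+1\}$.
\end{lemma}

The upper bound is Whitney's approximation theorem \cite{hirsch}. The lower bound is a Borsuk--Ulam argument in the spirit of the topological bounds in \cite{hwang,chu}. We claim no novelty for the lemma, and include a proof in Appendix~\ref{app:necessary}.

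\medskip
\noindent\textbf{Condition (Sign Erasure, SE).}
A smooth map $H:\R^m\to\R^m$ satisfies \emph{SE of order $s$} if the unit sphere $\Sigma$ of some $s$-dimensional linear subspace has these properties:
\begin{enumerate}
\item[(i)] $H(z)=H(-z)$ for all $z\in\Sigma$;
\item[(ii)] the Jacobian $DH(z)$ is invertible for all $z\in\Sigma$;
\item[(iii)] $H(\Sigma)$ lies in a linear subspace of dimension at most $m/3$.
\end{enumerate}
Thus $H$ forgets one global sign on $\Sigma$, while losing nothing in a small neighborhood of any point of $\Sigma$. Property (iii) is a technical convenience.

\subsection{Main Result}

Set
\[
s(G,c)=\left\lceil \frac{\lfloor c/3\rfloor\,(\tw(G)+1)}{2}\right\rceil\;\ge\;\frac{c\,(\tw(G)+1)}{10}.
\]

\begin{theorem}[Wiring Law]\label{th:main}
Let $G$ be connected, $c\ge3$, $m=c|V|$ and $1\le n,r\le m$, and let Assumption~1 hold.
\begin{enumerate}
\item[(a)] If $(G,c)$ is universal for $(n,r)$, then
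\[
m+c\,(\pw(G)+1)\ge w(n,r).
\]
\item[(b)] If $2m\ge3n+3$ and
\[
m+s(G,c)-1\ge w(n,r),
\]
then $(G,c)$ is universal for $(n,r)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Note:} Part (a) uses only the continuity of the modules. It applies to every continuous activation, hidden size and weight-sharing scheme. It also holds when the graph changes between layers, with the largest pathwidth in place of $\pw(G)$. In part (b), the condition $2m\ge3n+3$ follows from the other hypothesis and Lemma~\ref{lem:width} whenever $r\ge n+2s(G,c)+1$.

\subsection{Proof Sketch: Discarding Information in a Single Layer}

For (a), a path decomposition lets us evaluate a layer vertex by vertex with $c(\pw(G)+1)$ scratch coordinates. Each step is a limit of diffeomorphisms. A universal cascade therefore yields embeddings in the enlarged state space (Appendix~\ref{app:necessary}).

For (b), put $s=s(G,c)$. Start from an embedding in $\R^{m+s-1}$ that computes the target approximately, and drop its last $s-1$ coordinates. After a small change, the remaining map $g:D\to\R^m$ is an immersion that identifies inputs only in pairs. The construction then has two ingredients.
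\begin{itemize}
\item \textbf{Any map with SE can perform these identifications.} The dropped coordinates attach opposite points of a sphere to the two inputs in each pair. We use these labels to factor
\[
g=\Psi_2\circ H\circ\Psi_1\circ\iota ,
\]
where $H$ satisfies SE of order $s$ and $\Psi_1,\Psi_2$ are diffeomorphisms. Every connected wiring approximates $\Psi_1$ and $\Psi_2$ (Appendix~\ref{app:construct}).

\item \textbf{Treewidth supplies a single layer with SE.} From a large treewidth we obtain a linear code, defined by local equations, in which any two nonzero words have overlapping supports. Squaring the coordinates of a word erases its sign. Two auxiliary channels per coordinate make this operation locally invertible on the whole state space (Appendix~\ref{app:erase}).
\end{itemize}

\subsection{Discussion}

Universal modules do not by themselves make a universal network. The obstruction belongs to the uniform norm. In $L^p$ with $p<\infty$, Lemma~\ref{lem:moves} and the density of diffeomorphisms \cite{brenier} make every connected wiring universal, even for $n=r=m$.

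The factorization above also clarifies the Target Recoverability condition of \cite{wang}, which asks that intermediate states determine the target. For the approximant $g$, this holds at every stage of the factorization. All loss of information occurs in one quadratic layer $H$, which depends on the wiring and not on the target. We do not use the density lemma of \cite{wang}. Its proof would make injective maps dense, which already fails near $x\mapsto x^2$ on $[-1,1]$.

The two parts of Theorem~\ref{th:main} do not match exactly. They differ by a constant factor and by the gap between treewidth and pathwidth. Part (b) does not cover $2m<3n+3$, does not impose weight sharing, and gives no bound on depth.

\section{Universal Dimension: Module Networks without Extra Channels}

We now take $r=m$, so that the final state is the output, as in \cite{wang}. Let $n^*(G,c)$ be the largest $n\le m$ for which $(G,c)$ is universal for $(n,m)$. Universality passes to smaller $n$ by restriction. Whitney's theorem gives $n^*\ge\lfloor (m-1)/2\rfloor$ using invertible stages alone. The next theorem measures what the wiring adds, without requiring the value of $w(n,r)$.

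\begin{theorem}[Universal Dimension]\label{th:dimension}
Under Assumption~1, for every connected $G$ and every $c\ge3$,
\begin{equation}\label{eq:dimension}
\frac m2+\frac{c\,(\tw(G)+1)}{20}-\frac32\;\le\; n^*(G,c)\;\le\;\frac m2+c\,(\pw(G)+1).
\end{equation}
Along any sequence of such networks with $|V|\to\infty$,
\[
\frac{n^*(G,c)}{m}\to\frac12\quad\Longleftrightarrow\quad\frac{\tw(G)}{|V|}\to0 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:width} gives $w(n,m)\ge n+m/2$, so the upper bound follows from Theorem~\ref{th:main}(a).

For the lower bound, put $s=s(G,c)$ and $n=\lfloor(m+s)/2\rfloor-1$. Then
\[
w(n,m)\le\max\{m,2n+1\}\le m+s-1 .
\]
Since $\tw(G)+1\le|V|$, we have $s\le m/6+1/2$. As $m\ge3$, this gives $3n+3\le 7m/4+3/4\le2m$. Theorem~\ref{th:main}(b) applies, and $n\ge m/2+s/2-3/2$.

For the last assertion, write $t=\tw(G)+1$. Every subgraph of $G$ has a set of at most $t$ vertices whose removal leaves components of at most half its size \cite{bodlaender}. Give these vertices one common interval, and treat the components recursively in disjoint subintervals. Stop when a component has at most $t$ vertices. This shows that
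\[
\pw(G)+1\le t\big(2+\log_2(|V|/t)\big).
\]
With $\theta=t/|V|$, inequality \eqref{eq:dimension} now gives
\[
\frac{\theta}{20}-\frac{3}{2m}\le\frac{n^*}{m}-\frac12\le\theta\Big(2+\log_2\frac1\theta\Big),
\]
and the equivalence follows.
\end{proof}

For the usual wirings, treewidth and pathwidth have the same order \cite{bodlaender,grohe}. The last column below holds up to an additive constant.

\begin{center}
\begin{tabular}{lll}
\toprule
Wiring & Treewidth and pathwidth & $n^*-m/2$\\
\midrule
Window of radius $b$ with $h$ global tokens, $b+h<|V|$ & $b+h$ & $\Theta(c(b+h))$\\
$L\times L$ image grid & $\Theta(L)$ & $\Theta(cL)$\\
Any planar graph & $O(\sqrt{|V|})$ & $O(c\sqrt{|V|})$\\
Expander of bounded degree & $\Theta(|V|)$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{center}

A few extra coordinates do not remove the separation. There is $\delta>0$ such that large cubic expanders with state dimension $m$ are universal for some $(n,m)$ with $n\ge(\frac12+\delta)m$. By Theorem~\ref{th:main}(a) and Lemma~\ref{lem:width}, a family of wirings with sublinear treewidth needs state dimension at least $(1+\delta-o(1))m$ for the same task.

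\section{Conclusion}

This paper determines how the uniform universality of a network of universal modules depends on its wiring. Pathwidth bounds the number of state coordinates that a wiring can save. In the range $2m\ge3n+3$, treewidth gives a saving that matches this bound up to a constant and at most a logarithmic factor. When the output fills the state, linear treewidth is necessary and sufficient to exceed half the state dimension by a constant fraction. In that setting, expander edges add expressive power that neither depth nor larger modules can supply on a grid.

\appendix

\section{Constructive Proof}\label{app:construct}

We prove Theorem~\ref{th:main}(b). By Lemma~\ref{lem:erase}, proved independently in Appendix~\ref{app:erase}, some $H\in\M$ satisfies SE of order $s=s(G,c)$. Fix $H$ and its sphere $\Sigma$.

\paragraph{Preliminaries.}
We use parametric and multijet transversality and isotopy extension in their standard forms \cite{golubitsky,hirsch}. We also use the following theorem.

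\medskip
\noindent\textbf{Multi-compression theorem} (Rourke and Sanderson \cite{rourke}).
\emph{Let $n<m$, and let a closed $n$-manifold be smoothly embedded in $\R^m\times\R^k$ with $k$ pointwise independent normal vector fields. Then an arbitrarily $C^0$-small isotopy moves it to an embedding whose projection to $\R^m$ is an immersion.}

\medskip
Call $g:D\to\R^m$ \emph{attainable} if $g=\Phi\circ\iota$ for some $\Phi\in\M$. The next lemma is the usual splitting argument for narrow networks, as in \cite{duan}, applied to a connected wiring.

\begin{lemma}\label{lem:moves}
The set $\M$ contains all affine maps, all maps $x\mapsto x+b\,\varphi(\ell\cdot x)$ with $b,\ell\in\R^m$ and $\varphi$ continuous, and all flow maps of compactly supported, smooth, time-dependent vector fields. Every smooth embedding $D\to\R^m$ is attainable.
\end{lemma}

\begin{proof}
A layer can swap two coordinates at the same vertex or at adjacent vertices. Since $G$ is connected, $\M$ contains all coordinate permutations. A layer can also transform the coordinates at one vertex by any continuous map. Hence $\M$ contains every update $x_i\leftarrow x_i+\varphi(x_j)$ of a scalar coordinate, with $i=j$ allowed. These updates generate all affine maps. If $b,\ell\neq0$, the map $x\mapsto x+b\,\varphi(\ell\cdot x)$ is linearly conjugate to such an update, with $i=j$ when $\ell\cdot b\ne0$ and $i\ne j$ otherwise.

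Every polynomial vector field $U$ is a finite sum of fields $b(\ell\cdot x)^j$. Composing their Euler steps of size $h$ gives a map in $\M$ equal to $x+hU(x)+O(h^2)$ on compact sets. A compactly supported smooth field can be approximated on any ball by polynomial fields that are piecewise constant in time. The discrete Gr\"onwall inequality shows that its flow maps lie in $\M$.

Finally, let $e:D\to\R^m$ be a smooth embedding. The maps $e(0)+(e(tx)-e(0))/t$, extended to $t=0$, form a smooth isotopy from an affine embedding to $e$. Isotopy extension realizes it by a compactly supported ambient flow.
\end{proof}

\paragraph{Step 1: An immersion with only double points.}
Fix $f:D\to\R^r$ and $\varepsilon>0$, and put $k=s-1$. Since $m+k\ge w(n,r)$ and $r\le m$, there is a smooth embedding
\[
(g,u):D\to\R^m\times\R^k\qquad\text{with}\qquad\sup_D\|\pi_r g-f\|<\varepsilon .
\]
By the isotopy just described, this ball is the image of a flat ball under a diffeomorphism of $\R^{m+k}$. It therefore lies in an embedded $n$-sphere with trivial normal bundle. By multi-compression, we may assume that $g$ is an immersion. Maps that lift to embeddings in this way are called projected embeddings \cite{akhmetiev}.

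Extend $g$ smoothly to $\R^n$. By multijet transversality, a perturbation small enough to preserve the properties above has two further properties. First,
\[
\Delta=\{(x,x')\in\R^n\times\R^n : x\ne x',\ g(x)=g(x')\}
\]
is empty or a manifold of dimension $d=2n-m$. Second, no three distinct points have the same image, because $3n<2m$.

It suffices to show that $g|_D$ is attainable. An immersion is locally injective, so $\Delta\cap(D\times D)$ stays away from the diagonal and is compact. As there are no triple points, this set is the graph of a fixed-point-free involution $\tau$ of a compact set $A\subset D$. The involution is continuous because its graph is compact. If $A$ is empty, then $g|_D$ is an embedding and Lemma~\ref{lem:moves} applies. Assume from now on that $A\neq\emptyset$. Then $d\ge0$ and $k\ge1$.

\paragraph{Step 2: Opposite labels for identified inputs.}
Since $(g,u)$ is injective, the formula
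\[
\sigma_0(x)=\frac{u(x)-u(\tau x)}{\|u(x)-u(\tau x)\|}
\]
defines a continuous map from $A$ to the unit sphere of $\R^k$. By Tietze's theorem and radial retraction, extend it to a continuous map from $D$ to the closed unit ball of $\R^k$. Identify $\Sigma$ with the unit sphere of $\R^{k+1}$ by a linear isometry, and set
\[
\sigma=\Big(\sigma_0,\sqrt{1-\|\sigma_0\|^2}\Big):D\to\Sigma .
\]
Then $\sigma(\tau x)=-\sigma(x)$ on $A$. By SE(i), $H\circ\sigma$ is constant on the fibers of $g|_D$. Since $D$ is compact, there is a continuous $\gamma:g(D)\to H(\Sigma)$ with
\[
\gamma\circ g=H\circ\sigma .
\]

By SE(ii), the inverse function theorem and compactness of $\Sigma$, we can fix $\varrho\in(0,1/2)$ and $\eta>0$ such that, for every $z\in\Sigma$,
\begin{equation}\label{eq:inverse}
H|_{B(z,2\varrho)}\text{ is a diffeomorphism onto its image},\qquad H(B(z,\varrho))\supset B(H(z),\eta).
\end{equation}

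\paragraph{Step 3: Positioning a low-dimensional core.}
Let $K=\{tx : x\in A,\ 0\le t\le1\}$. This compact set is star-shaped about $0$ and contains $A$. We construct a diffeomorphism $\alpha$ of $\R^m$ such that $\alpha^{-1}\in\M$ and
\begin{equation}\label{eq:position}
\|\alpha(g(x))-H(\sigma(x))\|<\eta\qquad(x\in K).
\end{equation}
The argument is a version of Klee's graph trick \cite{klee}.

Put $a=2d+3$. The hypothesis $3n\le2m-3$ gives $a=4n-2m+3\le 2m/3-1$. The set $g(K)$ lies in the image of the smooth map
\[
\phi:\Delta\times\R\to\R^m,\qquad \phi(x,x',t)=g(tx).
\]
The pairs $(\omega,\omega')$ with $\phi(\omega)\ne\phi(\omega')$ form a manifold of dimension $2d+2<a$. For each such pair, $P(\phi(\omega)-\phi(\omega'))$ depends linearly and surjectively on the linear map $P:\R^m\to\R^a$. By parametric transversality, almost every $P$ is therefore injective on $g(K)$. Fix one that is also onto $\R^a$.

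Choose a linear isomorphism $\Lambda_1:\R^m\to\R^a\times\R^{m-a}$ with first component $P$. By SE(iii) and $m-a\ge m/3$, choose a linear isomorphism $\Lambda_2:\R^a\times\R^{m-a}\to\R^m$ with $H(\Sigma)\subset\Lambda_2(\{0\}\times\R^{m-a})$. Since $P$ is a homeomorphism from $g(K)$ to its image, there are continuous maps $h_1,h_2$ on $P(g(K))$ with
\[
\Lambda_1y=(Py,h_1(Py)),\qquad \gamma(y)=\Lambda_2(0,h_2(Py))\qquad(y\in g(K)).
\]
Let $R$ be a polynomial map close to $h_2-h_1$ on $P(g(K))$, let $\delta>0$ be small, and define
\[
\alpha=\Lambda_2\circ\alpha_0\circ\Lambda_1,\qquad \alpha_0(y_1,y_2)=(\delta y_1,\ y_2+R(y_1)).
\]
Then \eqref{eq:position} holds. The inverse of $\alpha$ is a composition of linear maps and a polynomial shear. Such a shear is a finite composition of maps $x\mapsto x+b(\ell\cdot x)^j$. Hence $\alpha^{-1}\in\M$.

\paragraph{Step 4: Lifting through the erasing layer.}
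The set
\[
O=\{x\in D:\|\alpha(g(x))-H(\sigma(x))\|<\eta\}
\]
is a neighborhood of $K$ in $D$. For $x\in O$, property \eqref{eq:inverse} gives a unique $e(x)\in B(\sigma(x),\varrho)$ with
\begin{equation}\label{eq:lift}
H(e(x))=\alpha(g(x)).
\end{equation}
Near any $x_0\in O$, continuity of $\sigma$ gives $e=(H|_{B(\sigma(x_0),2\varrho)})^{-1}\circ\alpha\circ g$. Thus $e$ is a smooth immersion.

It is also injective. If $e(x)=e(x')$ with $x\neq x'$, then \eqref{eq:lift} gives $g(x)=g(x')$, so $x'=\tau x$. But then $e(x)$ and $e(x')$ lie in the disjoint balls $B(\sigma(x),\varrho)$ and $B(-\sigma(x),\varrho)$.

\paragraph{Step 5: From the core to the whole domain.}
Choose $\nu>0$ so that $O'=\{x\in D:\operatorname{dist}(x,K)<\nu\}$ is contained in $O$. Like $K$, the set $O'$ is star-shaped about $0$. Choose a smooth $\chi:\R^n\to[0,1]$ that vanishes near $K$ and equals $1$ where $\operatorname{dist}(x,K)\ge\nu$. Let $\rho_t$ be the flow of $U(x)=-\chi(x)x$.

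For $t\ge0$, this flow preserves $D$ and $O'$. A point of $D$ that has not entered $O'$ by time $t$ has been multiplied by $\exp(-t)$. Since $0\in K$, we have $\rho_T(D)\subset O'$ as soon as $\exp(-T)<\nu$. Fix such a time $T>0$.

There is a compactly supported smooth vector field $\widetilde U$ on $\R^m$ with
\begin{equation}\label{eq:related}
\widetilde U(g(x))=Dg(x)\,U(x)\qquad(x\in D).
\end{equation}
By a partition of unity, it suffices to construct it near each $y\in g(D)$. If $y$ has two preimages in $D$, both lie in $A$. The field $U$ vanishes near them, so the zero field works near $y$. Suppose that $y$ has one preimage $x$ in $D$. By compactness, all preimages in $D$ of points near $y$ lie near $x$. There the immersion $g$ has a smooth left inverse $\lambda$, defined near $y$, and $(Dg\,U)\circ\lambda$ works.

Let $\beta$ be the time-$T$ flow of $\widetilde U$. By \eqref{eq:related} and uniqueness of solutions, $\beta\circ g=g\circ\rho_T$ on $D$. Combining this with \eqref{eq:lift} gives
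\[
g=\beta^{-1}\circ\alpha^{-1}\circ H\circ(e\circ\rho_T)\qquad\text{on }D .
\]
The map $e\circ\rho_T$ is a smooth embedding of $D$, hence attainable. The maps $H$, $\alpha^{-1}$ and $\beta^{-1}$ belong to $\M$. So $g|_D$ is attainable, which proves Theorem~\ref{th:main}(b). \hfill$\square$

\section{Existence of a Sign-Erasing Layer}\label{app:erase}

\begin{lemma}\label{lem:erase}
There is a layer on $G$ whose modules are polynomials of degree at most two and which satisfies SE of order $s=s(G,c)$.
\end{lemma}

\noindent\textbf{Proof.}
Put $q=\lfloor c/3\rfloor$. Let $G'$ have vertex set $V'=V\times\{1,\dots,q\}$, with distinct vertices $(u,i)$ and $(v,j)$ adjacent when $u\in N[v]$. We write $\odot$ for the coordinatewise product on $\R^{V'}$.

\medskip
\noindent\textbf{1. A well-linked set.}

A \emph{bramble} is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A \emph{cover} is a vertex set that meets every member. Seymour and Thomas \cite{seymour} proved that $G$ has a bramble all of whose covers have at least $\tw(G)+1$ vertices.

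For each member $B$ of this bramble and each function $\psi:B\to\{1,\dots,q\}$, take the set $\{(v,\psi(v)):v\in B\}$. These sets form a bramble in $G'$. For every $B$, a cover of the new bramble must contain a whole fiber $\{v\}\times\{1,\dots,q\}$ with $v\in B$, since otherwise some $\psi$ avoids it. A minimum cover $Z$ therefore satisfies
\[
|Z|\ge q(\tw(G)+1)\ge2s-1 .
\]

Following Reed \cite{reed}, we show that any two $s$-element subsets $I,J\subset Z$ are joined by $s$ vertex-disjoint paths, where a path may be a single vertex. Otherwise Menger's theorem gives a set $Y$ with $|Y|<s$ that meets all paths from $I$ to $J$. As $Y$ is too small to be a cover, some members of the bramble avoid it. All such members lie in one component of $G'-Y$. This component misses $I$ or $J$, say $I$. Then $Y\cup(Z\setminus I)$ is a cover smaller than $Z$, a contradiction.

\medskip
\noindent\textbf{2. A local code whose words overlap.}

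Fix an $s$-element set $I\subset Z$. Consider matrices $Q\in\R^{V'\times V'}$ whose rows indexed by $I$ vanish, and with $Q_{ab}=0$ unless $a$ and $b$ are equal or adjacent in $G'$. The remaining entries are free.

Let $J\subset Z$ have $s$ elements. We claim that the minor with rows $V'\setminus I$ and columns $V'\setminus J$ is a nonzero polynomial in the free entries. This is the linkage argument of Ingleton and Piff \cite{ingleton}. Take $s$ disjoint paths from $I$ to $J$. Match every non-initial vertex of a path to its predecessor, and every vertex outside the paths to itself. This is a bijection from $V'\setminus I$ to $V'\setminus J$ that uses only free entries. Setting those entries to $1$ and the others to $0$ makes the minor $\pm1$.

Choose $Q$ so that these finitely many minors are all nonzero, and let $\mathcal C=\ker Q$. Then $\dim\mathcal C=s$, and a word of $\mathcal C$ that vanishes at $s$ vertices of $Z$ is zero. It follows that
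\begin{equation}\label{eq:overlap}
x,\xi\in\mathcal C\setminus\{0\}\quad\Longrightarrow\quad x\odot\xi\neq0 .
\end{equation}
Indeed, if $x\odot\xi=0$, every vertex of $Z$ is a zero of $x$ or of $\xi$. Since $|Z|\ge2s-1$, one of them has $s$ zeros in $Z$. Property \eqref{eq:overlap} is the complement property of real phase retrieval \cite{balan}, obtained here with local defining equations.

\medskip
\noindent\textbf{3. The layer.}

Write the state as $(x,y,y',x')$, where $x,y,y'\in\R^{V'}$ each use $q$ channels at every vertex and $x'$ holds any remaining channels. Define
\[
H(x,y,y',x')=\big(x\odot x+y,\ \ Qx+y',\ \ x\odot y+Q^{\mathsf T}y',\ \ x'\big).
\]
Both $Q$ and $Q^{\mathsf T}$ couple only equal or adjacent vertices of $G$, so $H$ is a layer on $G$.

Let $\Sigma=\{(x,0,0,0):x\in\mathcal C,\ \|x\|=1\}$. On $\Sigma$, the value of $H$ is $(x\odot x,0,0,0)$. This is even in $x$ and lies in a subspace of dimension $q|V|\le m/3$. Properties (i) and (iii) follow.

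For (ii), let $(\xi,\zeta,\zeta',\xi')$ lie in the kernel of $DH$ at $(x,0,0,0)\in\Sigma$. Then
\[
\zeta=-2x\odot\xi,\qquad \zeta'=-Q\xi,\qquad x\odot\zeta+Q^{\mathsf T}\zeta'=0,\qquad\xi'=0 .
\]
Substitute the first two equations into the third and take the inner product with $\xi$. This gives
\[
2\|x\odot\xi\|^2+\|Q\xi\|^2=0 .
\]
Hence $\xi\in\mathcal C$ and $x\odot\xi=0$. By \eqref{eq:overlap}, $\xi=0$, and then $\zeta=\zeta'=0$. So $DH$ is invertible on $\Sigma$. \hfill$\square$

\section{Proof of the Necessary Conditions}\label{app:necessary}

\noindent\textbf{1. Proof of Theorem~\ref{th:main}(a).}

Put $j=c(\pw(G)+1)$, and add $\pw(G)+1$ scratch blocks of $c$ coordinates to the state. Let $H$ be a continuous layer. We construct a locally uniform limit $\widehat H$ of diffeomorphisms of $\R^{m+j}$ such that
\[
\widehat H(x,0)=(H(x),0).
\]

Assign a time interval to each vertex, so that adjacent vertices have intersecting intervals and at most $\pw(G)+1$ intervals contain any one time. We may assume that all endpoints are distinct. Go through the endpoints in order.
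\begin{itemize}
\item When the interval of $v$ begins, add $H_v((x_u)_{u\in N[v]})$ to an unused scratch block, whose value is zero. No interval of a vertex in $N[v]$ has ended, so the original values $x_u$ are still in place.
\item When the interval of $v$ ends, set the block $x_v$ to zero and swap it with the scratch block used for $v$. That scratch block becomes available again.
\end{itemize}
The composition $\widehat H$ of these steps sends $(x,0)$ to $(H(x),0)$. The first kind of step is a continuous shear, hence a limit of smooth shears. The second kind is linear, hence a limit of invertible linear maps. By continuity of composition, $\widehat H$ is a limit of diffeomorphisms.

Consequently, for every cascade $\Phi$, the map $x\mapsto(\Phi(\iota(x)),0)$ is a uniform limit of smooth embeddings $D\to\R^{m+j}$. If $(G,c)$ is universal for $(n,r)$, this gives $w(n,r)\le m+j$. \hfill$\square$

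\medskip
\noindent\textbf{2. Proof of the lower bound in Lemma~\ref{lem:width}.}

Let $j\ge0$ be an integer with $r+j<n+r/2$. Then $2n\ge r+2j+1$, and in particular $n\ge j+1$. We construct $f:D\to\R^r$ such that no continuous injection $D\to\R^{r+j}$ has its first $r$ components close to $f$.

Write points of $\R^n$ as $(z,t)\in\R^{j+1}\times\R^{n-j-1}$, and let
\[
f(z,t)=B(z,z)+L_0t+L_1(z)t .
\]
Here $B$ is symmetric bilinear, $L_0$ is a matrix, and the matrix $L_1(z)$ is linear in $z$. Let $S=\{z\in\R^{j+1}:\|z\|=1/2\}$. For $z\in S$, the matrix
\[
\big[\,B(z,\cdot)\ \big|\ L_0\ \big|\ L_1(z)\,\big]
\]
has $r$ rows and $2n-j-1\ge r+j$ columns. It depends linearly and surjectively on the coefficients of $f$. The matrices of this size with rank below $r$ form a finite union of submanifolds of codimension at least $j+1$. Since $\dim S=j$, we can fix the coefficients so that the rank is $r$ for every $z\in S$.

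Put $J(z)=Df(z,0)=[\,2B(z,\cdot)\mid L_0+L_1(z)\,]$. The ranges of $J(z)$ and $J(-z)$ together span $\R^r$. Hence
\[
\Gamma(z)=J(z)J(z)^{\mathsf T}+J(-z)J(-z)^{\mathsf T}
\]
is invertible and even in $z$. For $z\in S$ and $y\in\R^r$ with $\|y\|\le1$, define
\[
p(z,y)=(z,0)+\eta\,J(z)^{\mathsf T}\Gamma(z)^{-1}y .
\]
Since $f(z,0)=f(-z,0)$, Taylor's formula gives
\[
f(p(z,y))-f(p(-z,-y))=\eta y+O(\eta^2)
\]
uniformly in $z$ and $y$. Fix $\eta>0$ so small that the remainder has norm below $\eta/2$ and $\|p(z,y)-(z,0)\|<1/4$. Then $p(z,y)$ and $p(-z,-y)$ are distinct points of $D$.

Suppose that $e:D\to\R^r\times\R^j$ is continuous and injective, with $\sup_D\|\pi_re-f\|<\eta/4$. The map
\[
F(z,y)=e(p(z,y))-e(p(-z,-y))
\]
is odd and has no zero. For $\|y\|=1$, it satisfies $\langle\pi_rF(z,y),y\rangle>0$. Extend it by
\[
F(\theta z,y)=\theta F(z,y)+(1-\theta)(y,0),\qquad z\in S,\quad 0\le\theta\le1,\quad\|y\|=1 .
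\]
The extension is continuous and odd, and the positive inner product shows that it has no zero. It is defined on the boundary of $\{\|z\|\le1/2\}\times\{\|y\|\le1\}$, which is a centrally symmetric sphere of dimension $r+j$. This contradicts the Borsuk--Ulam theorem, by which every continuous odd map from that sphere to $\R^{r+j}$ has a zero. Hence $w(n,r)\ge n+r/2$. \hfill$\square$

\end{document}
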